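# Sharp Limits on Rank and Participation in Federated LoRA with Gaussian Polynomial Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sketched federated LoRA, a server trains a rank-$\gamma$ adapter through clients that handle only rank $k_n$ and join each round with probability $q_n$. Existing guarantees for this scheme are upper bounds on a surrogate loss that changes with the ranks. We study the best value of the true loss over all protocols that query low-rank adapters. The client losses are correlated isotropic Gaussian polynomials with a ridge penalty, and the output has bounded Frobenius and spectral norms.

Two separate limits appear as $\gamma$ grows. A client contributes to the degree-$d$ part of the loss only after order $(\gamma/k_n)^d$ participations. However often it participates, the share of that part that it can reveal is the probability that a random permutation of $d$ symbols has no decreasing subsequence longer than $k_n$. The resulting lower bound is asymptotically attained with unlimited rounds. We also attain it with finitely many rounds, away from the participation thresholds. This needs an adapter with $\gamma$ columns, a large ridge penalty, enough local queries, and either independent losses, equal ranks or bounded ranks. For independent losses or bounded ranks, it yields the wall-clock-optimal design up to constants and an arbitrarily small accuracy slack.

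**Index Terms:** Federated learning, LoRA, client sampling, sketching, lower bounds, random permutations.

## I. Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen model by learning a product $\mathbf{BA}$ of thin matrices [2]. In a wireless federation, many devices cannot afford the rank $\gamma$ that the server wants. Federated sketching LoRA lets client $n$ work with $\mathbf{BSA}$, where $\mathbf S$ is a random diagonal matrix of rank $k_n$ and mean $\mathbf I$ [3].

Hou et al. [1] combine this mechanism with independent client sampling. They ask which probabilities $\mathbf q$ and ranks $\mathbf k$ reach a target in the least wall-clock time. Their design rests on a convergence bound containing
$$\sum_n \frac{a_n^2}{q_n}\,\frac{\gamma^2}{k_n^2},\tag{1}$$
where $a_n$ is the weight of client $n$. This suggests that frequent participation compensates for small rank.

However, the bound concerns stationarity for the sketch-averaged loss, which itself depends on $\mathbf k$, and it has no converse. It leaves open how rank and participation trade off for the true loss. We answer this question in a Gaussian model.

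### A. Related Works

*1) Training through submodels.* The analyses in [1], [3], [4] place the sketch inside the objective. Other methods send each client a truncated adapter [5]. Shulgin and Richtárik [6] compute the bias of a particular submodel method on quadratics. Peng et al. [7] bound the one-round progress of averaged low-rank updates on quadratics. Tyurin [8] proves time lower bounds for sparsified communication. These works do not determine the best loss attainable by arbitrary protocols with given ranks and participation rates.

*2) Mathematical tools.* Gaussian polynomials are a standard solvable model of training losses [9]. A different solvable model, for centralized LoRA, appears in [10]. We use the description of determinantal ideals by De Concini, Eisenbud and Procesi [11].

The closest idea to ours is in quantum property testing. O'Donnell and Wright [12] analyze a test for the rank of a state through decreasing subsequences of random words. We also use the limit law for Ulam's problem [13], a ground-state formula for spherical spin glasses [14], and Gaussian conditioning as in matrix–vector query bounds [15].

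### B. Our Contributions

All results concern the Gaussian model of Section III-A.

- We find the exact error with which low-rank clients can determine the loss at any given adapter, in every dimension (Theorem 1). At a flat spectrum with $\gamma\to\infty$, a loss of large degree $d$ needs rank $(2+o(1))\sqrt d$. Diagonal sketches of the singular factors need rank $d$.
- We prove a lower bound on the training loss of every adaptive protocol, for any ranks, sampling probabilities and correlation between clients. We match it for large $\gamma$ with unlimited rounds. Under Assumption 3, we also match it with finitely many rounds away from the thresholds (Theorem 2).
- Under Assumption 3, with independent losses or bounded ranks, we solve the design problem for the time objective of [1], up to constants and an accuracy slack (Theorem 3). Each client is omitted, runs at rank one, or runs at its largest rank.

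## II. System Model

### A. Federated LoRA with Low-Rank Clients

Let $m\ge p\ge\gamma$. Client $n\in\{1,\dots,N\}$ has a loss $F_n(W)$, where $W\in\mathbb R^{m\times p}$ is added to the frozen weights. The global loss is $F=\sum_n a_nF_n$. Write $\|\cdot\|$ for the Frobenius norm. The server must output an adapter in
$$\mathcal W=\{W:\ \operatorname{rank}W\le\gamma,\ \|W\|\le1,\ \|W\|_{\rm op}\le3/\sqrt\gamma\}.$$
The spectral bound makes a unit-norm adapter use order $\gamma$ directions.

Client $n$ has a rank $k_n\in\{1,\dots,\gamma\}$. A *query* to it is any pair $(B,A)\in\mathbb R^{m\times k_n}\times\mathbb R^{k_n\times p}$. The noiseless answer is $F_n(BA)$ together with its gradients in $B$ and $A$. Queries need not lie in $\mathcal W$.

### B. Protocols with Independent Client Sampling

In each of $R$ rounds, client $n$ participates independently with probability $q_n\in[0,1]$. It then answers at most $H$ queries. A *protocol* chooses each query, and finally an output $\widehat W\in\mathcal W$, using all earlier answers, the participation indicators and independent randomness.

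This class contains the query patterns of [1], [3], [5], including local steps. It excludes methods that merge a higher-rank update into a client's frozen weights.

## III. Convergence Analysis

### A. Assumptions

**Assumption 1 (losses).** Let $\xi(t)=\sum_{d=1}^Dc_dt^d$ be nonzero, with $c_d\ge0$, and let $\mu\ge0$. Then
$$F_n(W)=\frac\mu2\|W\|^2+\frac{f_n(W)}{\sqrt{m\gamma}},\qquad f_n(W)=\sum_{d=1}^D\sqrt{c_d}\,\langle G_{n,d},W^{\otimes d}\rangle ,$$
where $W^{\otimes d}$ is the Kronecker power. The vectors $(G_{n,d}[i,j])_{n\le N}$ are independent $\mathcal N(0,\Sigma)$ over all $(d,i,j)$. We normalize $a^\top\Sigma a=1$. Protocols know $\xi,\mu,a,\Sigma$.

Thus $f=\sum_na_nf_n$ has covariance $\xi(\langle X,Y\rangle)$, and $\Sigma$ describes the data heterogeneity.

**Assumption 2 (minibatches).** During one participation, queries are answered with $f_n+\sigma\tilde f$ in place of $f_n$. Here $\sigma\ge0$, and $\tilde f$ is a fresh independent copy of $f$.

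Assumptions 1 and 2 hold throughout. The next one is used only where stated.

**Assumption 3.** We have $p=\gamma$, $\mu\ge\mu_0(\xi)$ and $H\ge H_0(D)$, with $\mu_0,H_0$ from Appendix D. In addition, $\Sigma$ is diagonal, or the $k_n$ are equal, or the $k_n$ are bounded by a fixed constant.

The case $p=\gamma$ arises when the server's factor $\mathbf A$ is frozen with orthonormal rows. Constants $c,C>0$ may depend on $\xi,\mu,\sigma,N,H,a,\Sigma$ and on the fixed rank bound. They do not otherwise depend on $m,p,\gamma,R,\mathbf q,\mathbf k$.

For $y\sim\mathcal N(0,\Sigma)$ and a set $\mathcal S$ of clients, write
$$\mathbb E[a^\top y\mid y_n,\ n\in\mathcal S]=\sum_{n\in\mathcal S}b_n(\mathcal S)\,y_n ,$$
and let $\rho(\mathcal S)\in[0,1]$ be the variance of this variable. The function $\rho$ is nondecreasing. For identical clients it equals $1$ on every nonempty set. For independent clients, $b_n=a_n$ and $\rho(\mathcal S)=\sum_{n\in\mathcal S}a_n^2\Sigma_{nn}$.

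For a word $w$, let $\operatorname{lds}(w)$ be the length of its longest strictly decreasing subsequence. Let $L_d$ be this length for a uniform permutation of $d$ symbols. By [13],
$$\Pr\big(L_d\le2\sqrt d+t\,d^{1/6}\big)\to F_{\rm TW}(t)\qquad(d\to\infty),\tag{2}$$
where $F_{\rm TW}$ is the GUE Tracy–Widom distribution function.

### B. The Error Floor at a Given Adapter

Let $W=\sum_{j\le\gamma}s_ju_jv_j^\top\ne0$ be a singular value decomposition, with $s_1\ge\dots\ge s_\gamma\ge0$. Draw a word $w$ over $\{1,\dots,\gamma\}$ with probability
$$\Pr(w)=\frac{c_{|w|}\prod_is_{w_i}^2}{\xi(\|W\|^2)}.$$
A *diagonal query on $\Gamma$* has as columns of $B$ and rows of $A$ arbitrary multiples of $u_j$ and $v_j^\top$, for $j\in\Gamma$. The sketches of [1], applied to singular factors, have this form.

**Theorem 1.** Suppose that every client gives noiseless answers to all queries in one of the families below. The minimum mean squared error for estimating $f(W)$ is
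$$\xi(\|W\|^2)\;\mathbb E\Big[1-\rho\big(\{n:k_n\ge\operatorname{st}(w)\}\big)\Big].$$

| Queries to client $n$ | $\operatorname{st}(w)$ |
|---|---|
| Diagonal on $\{1,\dots,k_n\}$ (truncation) | Largest letter of $w$ |
| Diagonal on any set of size $k_n$ (sketching) | Number of distinct letters of $w$ |
| All queries | $\operatorname{lds}(w)$ |

The proof is in Appendix A.

**Insight for the sketch.** Take $\xi(t)=t^d$ and equal ranks. Breaking ties at random shows that $\operatorname{lds}(w)$ is stochastically at most $L_d$. By (2), rank $(2+o(1))\sqrt d$ gives vanishing relative error at *every* adapter as $d\to\infty$.

For equal singular values and $\gamma\to\infty$, the letters become distinct. The three families then need rank of order $\gamma$, rank $d$, and rank $(2+o(1))\sqrt d$, respectively.

As an example, the only cubics that vanish on all $3\times3$ matrices of rank two are multiples of the determinant. The monomial $X_{11}X_{22}X_{33}$ is one of its six terms. Rank-two clients therefore miss $\Pr(L_3>2)=1/6$ of the variance of its coefficient. Diagonal rank-two sketches miss all of it.

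### C. The Optimal Training Loss

Let $\mathcal L^*(\mathbf q,\mathbf k,R)$ be the infimum of $\mathbb EF(\widehat W)$ over all protocols. For a polynomial $\zeta$ with nonnegative coefficients, let $f_\zeta$ be a centered Gaussian field with covariance $\zeta(\langle X,Y\rangle)$, and put
$$\mathcal V(\zeta)=\mathbb E\min_{W\in\mathcal W}\Big[\frac\mu2\|W\|^2+\frac{f_\zeta(W)}{\sqrt{m\gamma}}\Big].$$
A server that knows all the losses attains $\mathcal V(\xi)$.

Assign each client a degree $d_n\in\{0,\dots,D\}$, and define
$$\zeta_{\mathbf d,\mathbf k}(t)=\sum_{d=1}^D\kappa_dc_dt^d,\qquad \kappa_d=\mathbb E\,\rho\big(\{n:\ d_n\ge d,\ k_n\ge L_d\}\big).\tag{3}$$

**Theorem 2.** The following hold for every choice of $\mathbf d$.

(a) For all $\mathbf q,\mathbf k,R$,
$$\mathcal L^*\ge\mathcal V(\zeta_{\mathbf d,\mathbf k})-C\Big[\frac1\gamma+\sum_{n:\,d_n<D}q_nR\Big(\frac{k_n}\gamma\Big)^{d_n+1}\Big]^{1/3}.$$

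(b) If $d_n=D$ and $q_n>0$ for all $n$, then
$$\lim_{R\to\infty}\mathcal L^*\le\mathcal V(\zeta_{\mathbf d,\mathbf k})+C\gamma^{-1/3}.$$

(c) Under Assumption 3,
$$\mathcal L^*\le\mathcal V(\zeta_{\mathbf d,\mathbf k})+C\Big[\frac1\gamma+\sum_{n:\,d_n\ge1}\frac1{q_nR}\Big(\frac\gamma{k_n}\Big)^{d_n}\Big]^{1/3}.$$

*Proof sketch.* We split each degree into independent components, indexed by the least rank that can see them. On $\mathcal W$, the visible components together have almost the covariance (3). A query uncovers only $k_n^d$ row and column directions of $G_{n,d}$, whereas a feasible unit-norm adapter spreads over order $\gamma^d$. A martingale argument turns this count into (a). The sketches of Section V give (b) and (c). Appendices B–D contain the full proof.

**Corollary 1 (closed form).** Let Assumption 3 hold with fixed ranks, and suppose $\xi'(1)>\xi''(1)$. Let $q_nR=\gamma^{\alpha_n+o(1)}$ with non-integer $\alpha_n>0$, and put $d_n=\min\{D,\lfloor\alpha_n\rfloor\}$. Then
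$$\lim_{\gamma\to\infty}\mathcal L^*=\min_{0\le x\le1}\Bigg[\frac{\mu x}2-\Big(\sum_{d=1}^D d\,\kappa_d\,c_d\,x^d\Big)^{1/2}\Bigg].$$
The same formula with all $\kappa_d=1$ gives $\lim\mathcal V(\xi)$.

**Corollary 2 (Tracy–Widom transition).** Let $\mu=0$, $\xi(t)=t^d$, and $k_n=k$, $q_n>0$ for all $n$. For any $m\ge p\ge\gamma$, the attainable fraction of the optimal decrease in loss satisfies
$$\lim_{\gamma\to\infty}\lim_{R\to\infty}\frac{\mathcal L^*}{\mathcal V(\xi)}=\sqrt{\Pr(L_d\le k)}.$$
For $k=\lfloor2\sqrt d+td^{1/6}\rfloor$, this tends to $\sqrt{F_{\rm TW}(t)}$ as $d\to\infty$.

Both corollaries are proved in Appendix E.

**Remark 1-a (about $\mathbf q$).** Participation determines which degrees a client contributes to. The threshold for degree $d$ is $q_nR\asymp(\gamma/k_n)^d$. The exchange rate in (1) is thus the correct one for the quadratic part of the loss, and it is too optimistic for higher degrees.

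**Remark 1-b (about $\mathbf k$).** Rank also determines how much of each degree is visible. No amount of participation changes this share, $\Pr(L_d\le k)$. Its first values are:

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|---|
| $k=1$ | 1/2 | 1/6 | 1/24 | 1/120 | 1/720 |
| $k=2$ | 1 | 5/6 | 14/24 | 42/120 | 132/720 |
| $k=3$ | 1 | 1 | 23/24 | 103/120 | 513/720 |

## IV. Problem Formulation

Let $\theta_n>0$ be the full-rank computation time of client $n$ plus its full-rank upload time over the whole band. Hou et al. bound the expected round time by $\sum_nq_n\theta_nk_n^2/\gamma^2$ and optimize with that bound [1]. We keep this objective, allow hardware caps $\bar k_n\le\gamma$, and impose the target on the true loss:
$$\textbf{P1:}\quad T^*(\epsilon)=\inf_{\mathbf q,\ \mathbf k\le\bar{\mathbf k},\ R}\ R\sum_nq_n\theta_n\frac{k_n^2}{\gamma^2}\quad\text{s.t.}\quad\mathcal L^*(\mathbf q,\mathbf k,R)\le\mathcal V(\xi)+\epsilon .$$
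Through $\mathcal L^*$, this problem also optimizes over the training algorithm. An infeasible problem has value $+\infty$.

## V. Optimization of the Sketches and the Sampling

### A. Higher-Order Sketches

For a partition $\lambda$ of $d$, let $\ell(\lambda)$ be its number of parts. Let $\chi_\lambda$ be the corresponding irreducible character of the symmetric group, of degree $\dim\lambda$. On any space $(\mathbb R^r)^{\otimes d}$, let $U_\tau$ permute the factors by $\tau$. Set
$$\Pi_\lambda=\frac{\dim\lambda}{d!}\sum_\tau\chi_\lambda(\tau)U_\tau,\qquad\Pi_{d,\ell}=\sum_{\ell(\lambda)=\ell}\Pi_\lambda,\qquad\Pi_{d,\le k}=\sum_{\ell\le k}\Pi_{d,\ell}.\tag{4}$$
These are orthogonal projections. They split $f_n$ into the components
$$f_{n,d,\ell}(W)=\sqrt{c_d}\,\langle G_{n,d},W^{\otimes d}\Pi_{d,\ell}\rangle,\qquad 1\le\ell\le d\le D .$$
With $\mathcal S_{d,\ell}=\{n:d_n\ge d,\ k_n\ge\ell\}$, define the *visible loss*
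$$\bar f=\sum_{d,\ell}\ \sum_{n\in\mathcal S_{d,\ell}}b_n(\mathcal S_{d,\ell})f_{n,d,\ell},\qquad\bar F(W)=\frac\mu2\|W\|^2+\frac{\bar f(W)}{\sqrt{m\gamma}}.\tag{5}$$

The next lemma extends the condition $\mathbb E\mathbf S=\mathbf I$ to higher degrees. It is proved in Appendix D.

**Lemma 1.** Let $d\le D$ and $k\le\gamma$. On $(\mathbb R^\gamma)^{\otimes d}$, the projection $\Pi_{d,\le k}$ is a sum of at most $C(\gamma/k)^d$ mutually orthogonal projections $Q$. For each $Q$, there are at most $H_0(D)$ matrices $S_j\in\mathbb R^{\gamma\times\gamma}$ of rank at most $k$, and real weights $\beta_j$, such that
$$\sum_j\beta_jS_j^{\otimes d}=Q,\qquad\sum_j\beta_jS_j^{\otimes e}=0\quad(1\le e\le D,\ e\ne d).$$

We call the list for one $Q$ a *task*. Identically in $(\mathbf B,\mathbf A)$, it satisfies
$$\sum_j\beta_jf_n(\mathbf BS_j\mathbf A)=\sqrt{c_d}\,\langle G_{n,d},\mathbf B^{\otimes d}Q\mathbf A^{\otimes d}\rangle.\tag{6}$$
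Factoring $S_j$ through $\mathbb R^k$ shows that one query gives each term and its gradients. Summing (6) over the tasks gives $\sum_{\ell\le k}f_{n,d,\ell}(\mathbf{BA})$. Differences of such sums give single components. Hence $\bar f$ is a fixed linear combination of tasks.

**Algorithm 1** (for $p=\gamma$, with parameters $K$ and $M$).

1. Set $W^0=0$. Divide the rounds into $K$ phases of length $\lfloor R/K\rfloor$.
2. In phase $t=0,\dots,K-1$, set $\mathbf B=W^t$ and $\mathbf A=\mathbf I$. Each client performs each of its tasks $M$ times, one task per participation. It returns the minibatch gradient of the left side of (6) in $\mathbf B$.
3. If some client has not finished by the end of the phase, output $0$.
4. Otherwise average the repetitions, and combine them by (5) into an estimate $g^t$ of $\nabla\bar f(W^t)$. Set $W^{t+1}=\operatorname{Proj}_{\mathcal W}\big(-g^t/(\mu\sqrt{m\gamma})\big)$.
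5. After the last phase, output $W^K$.

### B. Optimal $\mathbf q$ and $\mathbf k$

Consider the finite problem
$$\textbf{P2:}\quad\mathcal T(\epsilon)=\min_{\mathbf d,\ \mathbf k\le\bar{\mathbf k}}\ \sum_{n:\,d_n\ge1}\theta_n\Big(\frac\gamma{k_n}\Big)^{d_n-2}\quad\text{s.t.}\quad\mathcal V(\zeta_{\mathbf d,\mathbf k})\le\mathcal V(\xi)+\epsilon .$$

**Theorem 3.** Let Assumption 3 hold, with $\Sigma$ diagonal or with the caps bounded by a fixed constant. For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that, for all sufficiently large $\gamma$ and all $\epsilon\ge\eta$,
$$c_\eta\,\mathcal T(\epsilon+\eta)\le T^*(\epsilon)\le C_\eta\,\mathcal T(\epsilon-\eta).$$
The upper bound uses $q_n\propto(\gamma/k_n)^{d_n}$ for $d_n\ge1$, and $q_n=0$ otherwise. Whenever P2 is feasible, it has an optimal solution with $k_n=1$ for $d_n\le1$ and $k_n=\bar k_n$ for $d_n\ge2$.

*Proof.* Take a feasible design for P1 and a small $\delta_0>0$. Let $d_n$ be the largest $d\in\{1,\dots,D\}$ with $q_nR(k_n/\gamma)^d\ge\delta_0$, or $0$ if there is none. The error term in Theorem 2(a) is at most $C(1/\gamma+N\delta_0)^{1/3}$. This is at most $\eta$ for small $\delta_0$ and large $\gamma$. So $(\mathbf d,\mathbf k)$ is feasible for $\mathcal T(\epsilon+\eta)$, and the design takes time at least $\delta_0\mathcal T(\epsilon+\eta)$.

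Conversely, take an optimal $(\mathbf d,\mathbf k)$ for $\mathcal T(\epsilon-\eta)$. Choose $R$ large, and set $q_nR=C_\eta(\gamma/k_n)^{d_n}$ when $d_n\ge1$. For large $C_\eta$ and $\gamma$, Theorem 2(c) shows that this design is feasible for P1.

Finally, if $d_n\le1$, then $k_n$ does not affect (3), and $k_n=1$ is cheapest. If $d_n\ge2$, raising $k_n$ neither raises the cost nor lowers any $\kappa_d$. Raising a coefficient of $\zeta$ adds an independent centered field, which cannot increase $\mathcal V$ by Jensen's inequality. ∎

In this model, lowering a client's rank below its cap improves the order of the wall-clock time only when that client is needed for the linear part of the loss alone.

## VI. Conclusion

For Gaussian polynomial losses, participation and rank are different resources. Participation decides which degrees a federation learns. Rank sets the price of each degree, and it also caps the share that can be learned according to the law of the longest decreasing subsequence.

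We have not determined the loss inside the windows $q_nR\asymp(\gamma/k_n)^d$, nor the finite-round optimum outside Assumption 3. How closely the losses of language models follow this model is an empirical question.

## Appendix A: Proof of Theorem 1

We use three classical facts [11], [16], [17].

- **(F1) Schur–Weyl duality.** The $\Pi_\lambda$ are mutually orthogonal projections with sum $I$, and $X^{\otimes d}\Pi_\lambda=\Pi_\lambda X^{\otimes d}$. On $(\mathbb R^r)^{\otimes d}$, we have $\Pi_\lambda=0$ exactly when $\ell(\lambda)>r$.
- **(F2) Cauchy decomposition.** For matrices of a fixed size, the span of all $X^{\otimes d}$ is the direct sum of the spaces $E_\lambda=\operatorname{span}\{X^{\otimes d}\Pi_\lambda\}$. The nonzero ones are irreducible and pairwise non-isomorphic under invertible left and right multiplication of $X$.
- **(F3) Robinson–Schensted–Knuth correspondence.** If $Z$ is symmetric with eigenvalues $x_j$, then
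$$\operatorname{tr}(Z^{\otimes d}\Pi_{d,\ell})=\sum_{|w|=d,\ \operatorname{lds}(w)=\ell}\ \prod_ix_{w_i}.$$
Also, $\sum_{\ell(\lambda)=\ell}(\dim\lambda)^2/d!=\Pr(L_d=\ell)$.

**Lemma 2** (cf. [11]). For matrices of a fixed size,
$$\operatorname{span}\{X^{\otimes d}:\operatorname{rank}X\le k\}=\bigoplus_{\ell(\lambda)\le k}E_\lambda .$$

*Proof.* The left side is an invariant subspace, so by (F2) it is a sum of some of the $E_\lambda$. Let $X=BA$ be a full-rank factorization with inner dimension $r$. Then $X^{\otimes d}\Pi_\lambda=B^{\otimes d}\Pi_\lambda A^{\otimes d}$. By (F1), this is nonzero exactly when $\ell(\lambda)\le r$. ∎

Let $\mathcal G$ be the $\sigma$-field generated by the matrices $G_{n,d}\Pi_{d,\ell}$ with $n\in\mathcal S_{d,\ell}$. Choose an orthonormal basis of $\mathbb R^{m^d\times p^d}$ adapted to the projections $Y\mapsto Y\Pi_{d,\ell}$. In this basis, the coordinates of $(G_{n,d})_n$ are independent $\mathcal N(0,\Sigma)$ vectors. In block $(d,\ell)$, the $\sigma$-field $\mathcal G$ reveals their entries in $\mathcal S_{d,\ell}$. Therefore $\bar f=\mathbb E[f\mid\mathcal G]$, and
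$$\mathbb E\bar f(X)\bar f(Y)=\sum_{d,\ell}c_d\,\rho(\mathcal S_{d,\ell})\operatorname{tr}\big((X^\top Y)^{\otimes d}\Pi_{d,\ell}\big).\tag{7}$$

*All queries.* Take $d_n=D$. By Lemma 2, the function $(B,A)\mapsto f_n(BA)$ with inner dimension $k_n$ is $\mathcal G$-measurable. Hence so are all the answers.

Conversely, scaling a query separates the homogeneous parts of $f_n$. Lemma 2 then shows that the answers determine $f_{n,d,\ell}(W)$ for every $\ell\le k_n$. Thus $\bar f(W)$ is the conditional mean of $f(W)$ given the answers. Its error is $\xi(\|W\|^2)-\mathbb E\bar f(W)^2$. Apply (7) and (F3) with $Z=W^\top W$.

*Diagonal queries.* By orthogonal invariance, take $u_j,v_j$ to be coordinate vectors. Expand $f_n(X)$ in monomials in the entries of $X$. The coefficient vectors of distinct monomials are independent, each with covariance proportional to $\Sigma$.

The values at diagonal queries on $\Gamma$ determine exactly the coefficients of the monomials in $\{X_{jj}:j\in\Gamma\}$. A returned derivative is either in one of these variables or in an off-diagonal entry. The first kind adds nothing. The second involves only monomials that are absent from $f(W)$.

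A diagonal monomial contributes to $\operatorname{Var}f(W)$ the sum of $c_{|w|}\prod_is_{w_i}^2$ over the words with its letter counts. Its coefficient is observed by exactly the clients with $k_n\ge\operatorname{st}(w)$. Summing the unexplained variances gives the formula. ∎

## Appendix B: The Minimum of the Visible Loss

For $0<r\le1$, the set $\mathcal W$ has an $r$-net whose size has logarithm at most $Cm\gamma\log(e/r)$ [18, Lemma 3.1]. Let $h$ be a continuous process on $\mathcal W$ whose increments are sub-Gaussian with variance proxy $C\|X-Y\|^2$. Dudley's inequality [19, Cor. 2.2.8] gives
$$\mathbb E\sup_{\|X-Y\|\le r}|h(X)-h(Y)|\le Cr\sqrt{m\gamma\log(e/r)}\le Cr^{2/3}\sqrt{m\gamma}.\tag{8}$$
On the unit ball, $\|X^{\otimes d}-Y^{\otimes d}\|\le d\|X-Y\|$. So (8) applies to $f$, $\bar f$ and $f_\zeta$, where $\zeta=\zeta_{\mathbf d,\mathbf k}$. In particular, $|\mathcal V(\zeta)|\le C$.

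**Lemma 3.** $\big|\mathbb E\min_{\mathcal W}\bar F-\mathcal V(\zeta)\big|\le C\gamma^{-1/3}$.

*Proof.* For $X,Y\in\mathcal W$, the matrix $Z=X^\top Y$ has nuclear norm at most $1$ and operator norm at most $\min\{1,9/\gamma\}$. Hence $|\operatorname{tr}Z^j|\le1$ for all $j\ge1$, and $|\operatorname{tr}Z^j|\le9/\gamma$ for $j\ge2$.

The trace $\operatorname{tr}(Z^{\otimes d}U_\tau)$ is the product of $\operatorname{tr}Z^j$ over the cycle lengths $j$ of $\tau$. Every non-identity term in (4) therefore contributes $O(1/\gamma)$. By (F3), the identity has coefficient $\Pr(L_d=\ell)$ in $\Pi_{d,\ell}$. Now (7) gives
$$\big|\mathbb E\bar f(X)\bar f(Y)-\zeta(\langle X,Y\rangle)\big|\le C/\gamma .$$

Take a net with $r=\gamma^{-1/2}$. Add independent Gaussians of variance $C'/\gamma$ to either field at the net points. For large $C'$, its increment variances then dominate those of the other field.

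The Sudakov–Fernique inequality states that, for Gaussian vectors with equal means, larger increment variances give a smaller expected minimum [20]. After division by $\sqrt{m\gamma}$, the added variables change the expected minimum by at most $C\sqrt{\log(e\gamma)/\gamma}$. The two expected minima over the net thus differ by at most $C\gamma^{-1/3}$. Pass to $\mathcal W$ using (8) and the Lipschitz continuity of the ridge term. ∎

## Appendix C: Proof of Theorem 2(a)

Condition on the participation indicators, the protocol's randomness and the minibatch noise. The protocol is now a deterministic function of noiseless answers. Let $\nu_n$ be $H$ times the number of participations of client $n$, and put
$$\delta=\sum_{n:\,d_n<D}\nu_n(k_n/\gamma)^{d_n+1}.$$

**Step 1: stronger answers.** Reveal $\mathcal G$ at the start. At a query $(B,A)$ to client $n$, also reveal
$$G_{n,d}(A^{\otimes d})^\top\quad\text{and}\quad(B^{\otimes d})^\top G_{n,d}\qquad\text{for all }d>d_n.\tag{9}$$
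These matrices determine $\langle G_{n,d},B^{\otimes d}A^{\otimes d}\rangle$ and its gradients in $B$ and $A$. The degrees $d\le d_n$ are determined by $\mathcal G$, by Lemma 2. So the original answer can be recovered.

**Step 2: the posterior mean.** Write all entries of all $G_{n,d}$ as linear functionals of one standard Gaussian vector $\mathbf g$, and write $f(W)=\langle\mathbf g,\Phi(W)\rangle$. Apply Gram–Schmidt to the functionals in (9), in the order revealed, after those that generate $\mathcal G$. This gives vectors $e_1,e_2,\dots$. Each is determined by the past and is either zero or a new orthonormal direction.

By induction, the component of $\mathbf g$ orthogonal to the revealed directions is conditionally standard Gaussian. The final posterior mean of $f$ is therefore $\bar f+h$, where
$$h(W)=\sum_i\langle\mathbf g,e_i\rangle\langle e_i,\Phi(W)\rangle .$$
For each $W$, this is a martingale sum with conditionally Gaussian increments. Its total conditional variance is $v(W)=\sum_i\langle e_i,\Phi(W)\rangle^2$.

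**Step 3: a deterministic bound on $v(W)$.** Fix any admissible list of queries and any $W\in\mathcal W$. Over the queries to clients with $d_n<d$, let $\mathcal U_d$ be the sum of the column spaces of $B^{\otimes d}$. Let $\mathcal R_d$ be the sum of the row spaces of $A^{\otimes d}$. Each space has dimension at most $\sum_{n:d_n<d}\nu_nk_n^d$. Each is invariant under the $U_\tau$, so its orthogonal projection commutes with $\Pi_{d,\ell}$. Split
$$W^{\otimes d}=Y_d+Y_d',\qquad Y_d'=P_{\mathcal U_d^\perp}W^{\otimes d}P_{\mathcal R_d^\perp}.$$

Let $G_d=\sum_na_nG_{n,d}$ and $\Delta_d=G_d-\mathbb E[G_d\mid\mathcal G]$. Then
$$f(W)=\bar f(W)+\sum_d\sqrt{c_d}\,\langle\Delta_d,Y_d'\rangle+\sum_d\sqrt{c_d}\,\langle\Delta_d,Y_d\rangle .$$
View the three terms as linear functionals of $\mathbf g$. The first is orthogonal to every $e_i$.

The second is orthogonal to the functionals that generate $\mathcal G$. It is also a combination of variables $\langle G_{n,d},Y_d'\Pi_{d,\ell}\rangle$. The matrix $Y_d'\Pi_{d,\ell}$ has columns in $\mathcal U_d^\perp$ and rows in $\mathcal R_d^\perp$, so these variables are orthogonal to everything in (9). Thus the second term is orthogonal to every $e_i$ as well.

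Since $\operatorname{Var}\langle\Delta_d,Y_d\rangle\le\|Y_d\|^2$, Bessel's inequality gives $v(W)\le\sum_dc_d\|Y_d\|^2$. Moreover,
$$\|Y_d\|^2\le\|P_{\mathcal U_d}W^{\otimes d}\|^2+\|W^{\otimes d}P_{\mathcal R_d}\|^2\le2\Big(\frac9\gamma\Big)^d\sum_{n:\,d_n<d}\nu_nk_n^d .$$
As $k_n\le\gamma$, we obtain $v(W)\le C\delta$. This holds for every list of queries, and hence along every adaptive run.

**Step 4: uniform control.** We have $\mathbb E\exp(th(W)-t^2v(W)/2)=1$ for all real $t$. Also $v(W)\le\|\Phi(W)\|^2\le C$. So $h(W)$ is sub-Gaussian with variance proxy $Cr^2$, where $r=\min\{1,\sqrt\delta\}$. In the same way, $h(X)-h(Y)$ has variance proxy $\|\Phi(X)-\Phi(Y)\|^2\le C\|X-Y\|^2$.

If $\delta=0$, then $h=0$. Otherwise, bound the maximum over an $r$-net and apply (8). This gives $\mathbb E\sup_{\mathcal W}|h|\le C\sqrt{m\gamma}\,\delta^{1/3}$. Since $\widehat W$ is determined by the revealed information,
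$$\mathbb EF(\widehat W)=\mathbb E\Big[\bar F(\widehat W)+\frac{h(\widehat W)}{\sqrt{m\gamma}}\Big]\ge\mathbb E\min_{\mathcal W}\bar F-C\delta^{1/3}.$$
Remove the conditioning using $\mathbb E\nu_n=Hq_nR$ and Jensen's inequality. Lemma 3 completes the proof. ∎

## Appendix D: Proofs of Lemma 1 and Theorem 2(b), (c)

**Proof of Lemma 1.** Partition $\{1,\dots,\gamma\}$ into $g$ groups. If $k\ge d$, use groups of size at most $\lfloor k/d\rfloor$, with $g\le3d\gamma/k$. If $k<d$, use singletons, so that $g=\gamma\le d\gamma/k$.

Let $P_i$ be the coordinate projection onto group $i$, and let $P_\Gamma=\sum_{i\in\Gamma}P_i$. For a nonempty set $\Gamma$ of at most $d$ groups, inclusion–exclusion gives
$$T_\Gamma:=\sum_{\{w_1,\dots,w_d\}=\Gamma}P_{w_1}\otimes\dots\otimes P_{w_d}=\sum_{\Gamma'\subseteq\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}P_{\Gamma'}^{\otimes d}.$$
There are at most $g^d$ such sets. The $T_\Gamma$ are mutually orthogonal projections, sum to $I$, and commute with the $U_\tau$. Take $Q=T_\Gamma\Pi_{d,\le k}$.

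If $k\ge d$, then $Q=T_\Gamma$. The display writes it using at most $2^d$ Kronecker powers of matrices of rank at most $k$.

If $k<d$, apply Lemma 2 to matrices supported on $\Gamma\times\Gamma$. It writes $Q$ as a combination of Kronecker powers of such matrices of rank at most $k$. By dimension, $d^{2d}$ terms suffice.

Finally, solve the Vandermonde system $\sum_{t=1}^D\omega_tt^e=\mathbf 1\{e=d\}$ for $1\le e\le D$. Replace each pair $(\beta,S)$ by the pairs $(\omega_t\beta,tS)$. This cancels the other degrees, and $H_0=D(2D)^{2D}$ suffices. ∎

Both remaining proofs use the following consequence of $\bar f=\mathbb E[f\mid\mathcal G]$. If $\widehat W$ depends only on $\mathcal G$ and on randomness independent of the losses, then
$$\mathbb EF(\widehat W)=\mathbb E\bar F(\widehat W).\tag{10}$$

**Proof of (b).** The limit exists because $\mathcal L^*$ is nonincreasing in $R$. The polynomial $(\mathbf B,\mathbf A)\mapsto\bar f(\mathbf{BA})$ is determined linearly by its values at finitely many fixed points. By (6), these are determined linearly by finitely many noiseless answers.

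Repeat those queries and average. As $R\to\infty$, the resulting estimate of $\bar F$ converges uniformly on $\mathcal W$, in expectation. Output its minimizer. All answers depend only on $\mathcal G$ and the noise, so (10) and Lemma 3 give the claim. ∎

**Proof of (c).** Put $J_n=(\gamma/k_n)^{d_n}$ and $\delta=\sum_{n:d_n\ge1}J_n/(q_nR)$. If all $d_n=0$, or if $\delta$ exceeds a small constant, the output $0$ suffices. Otherwise run Algorithm 1 with $M=\lceil\delta^{-2/3}\rceil$ and $K=\lceil\log_2M\rceil$.

*Number of tasks.* Suppose $\Sigma$ is diagonal or the ranks are equal. Then the weight of $f_{n,d,\ell}$ in (5) is the same for all $\ell\le k_n$, and Lemma 1 is needed only with $k=k_n$.

If instead the ranks are bounded, use Lemma 1 for each $k\le k_n$ and take differences. This costs at most $C\gamma^{d_n}\le C'J_n$ tasks. In every case, client $n$ has at most $C_1J_n$ tasks, with $C_1\ge1$.

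For small $\delta$, the expected number of its participations in a phase is at least $J_n/(2K\delta)\ge2C_1MJ_n$. By Chernoff's bound, the algorithm stops at step 3 with probability at most $NKe^{-M/4}$. This event is independent of the losses. It adds at most $CM^{-1/2}$ to the error, so we condition on its complement.

*Gradient noise.* By (6), $g^t=\nabla\bar f(W^t)+\varepsilon^t$, where $\varepsilon^t$ depends only on $W^t$ and fresh minibatch noise. Hence (10) applies.

In a coordinate direction $E$, the noise of one task has variance $\sigma^2c_d\|\partial_E(\mathbf B^{\otimes d})Q\|^2$. The projections $Q$ from one use of Lemma 1 are mutually orthogonal, and $\|\partial_E(\mathbf B^{\otimes d})\|\le d$. Their variances therefore sum to at most $\sigma^2c_dd^2$. The noises are independent and there are $m\gamma$ coordinates, so
$$\mathbb E\|\varepsilon^t\|^2\le Cm\gamma/M .$$

*Contraction.* For $j=1,2$, let $\Lambda_j$ be the supremum over the unit ball of the operator norm of the $j$th derivative of $\bar f/\sqrt{m\gamma}$. The first and second directional derivatives of $\bar f$ are Gaussian processes indexed by two unit balls in $\mathbb R^{m\gamma}$. As conditional means of the derivatives of $f$, they have bounded variances and Lipschitz increments, with constants depending only on $\xi$. Dudley's inequality and Gaussian concentration [19], [20] give $C_0=C_0(\xi)$ such that
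$$\Pr\big(\Lambda_j>C_0(1+t)\big)\le e^{-m\gamma t^2}\qquad(t\ge0).\tag{11}$$

Set $\mu_0=4C_0$. With probability at least $1-e^{-m\gamma}$, we have $\Lambda_2\le\mu/2$. Since $p=\gamma$, the set $\mathcal W$ is convex, and on this event $\bar F$ is strongly convex on it. The noiseless update is projected gradient descent with step $1/\mu$. It is a $\tfrac12$-contraction that fixes the minimizer $\bar W$. Thus
$$\|W^K-\bar W\|\le2^{-K}+\sum_{t<K}2^{-(K-1-t)}\frac{\|\varepsilon^t\|}{\mu\sqrt{m\gamma}} .$$
Off this event, the distance to any minimizer is at most $2$.

The function $\bar F$ is $(\mu+\Lambda_1)$-Lipschitz on the unit ball. By Cauchy–Schwarz and (11),
$$\mathbb E\big[\bar F(W^K)-\min_{\mathcal W}\bar F\big]\le C\big(M^{-1/2}+e^{-m\gamma/2}\big).$$
Since $M^{-1/2}\le\delta^{1/3}$, equation (10) and Lemma 3 finish the proof. ∎

## Appendix E: Proofs of the Corollaries

A standard Gaussian $m\times\gamma$ matrix has operator norm at most $(2+o(1))\sqrt m$ and Frobenius norm $(1+o(1))\sqrt{m\gamma}$, with probability tending to one. Hence a uniform unit-norm $m\times\gamma$ matrix $O$ satisfies
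$$\Pr\big(\|O\|_{\rm op}\le3/\sqrt\gamma\big)\to1\qquad(\gamma\to\infty).\tag{12}$$

**Proof of Corollary 1.** The error terms in Theorem 2(a) and (c) tend to zero. It remains to compute $\lim\mathcal V(\zeta)$.

We use the following result of [14]. Let $\phi$ be a polynomial with nonnegative coefficients, $\phi(0)=0$ and $\phi'(1)>\phi''(1)$. Consider a centered Gaussian field with covariance $\phi(\langle x,y\rangle)$ on the unit sphere of $\mathbb R^r$. Its maximum, divided by $\sqrt r$, tends in probability to $\sqrt{\phi'(1)}$. In [14], the linear term is written as an external field. The form stated here follows by conditioning on the Gaussian linear term, whose norm concentrates. For linear $\phi$ it is immediate.

The sequence $\kappa_d$ is nonincreasing, because $L_d$ is stochastically increasing and $\rho$ is monotone. If $\kappa_1=0$, then $\zeta=0$ and the claim is trivial. Otherwise, for $0<x\le1$,
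$$\zeta'(x)-x\zeta''(x)=\kappa_1c_1-\sum_{d\ge3}d(d-2)\kappa_dc_dx^{d-1}\ge\kappa_1\big(\xi'(1)-\xi''(1)\big)>0 .$$
Apply the cited result to $\phi(t)=\zeta(xt)$. It shows that the minimum of $f_\zeta/\sqrt{m\gamma}$ on the sphere $\|W\|^2=x$ tends to $-\sqrt{x\zeta'(x)}$.

The bound (11) also holds for $f_\zeta$. It lets us pass from a finite grid of radii to the unit ball, and it gives uniform integrability. So the expected regularized minimum over the ball tends to $\min_x[\mu x/2-\sqrt{x\zeta'(x)}]$.

Finally, rotate the field by an independent uniform rotation of $\mathbb R^{m\gamma}$. This preserves its law and gives a minimizer with uniform direction. By (12), that minimizer lies in $\mathcal W$ with probability tending to one. The spectral constraint therefore does not change the limit. The same argument applies to $\xi$. ∎

**Proof of Corollary 2.** With all $d_n=D=d$, we have $\zeta=\Pr(L_d\le k)\,\xi$. Since $\mu=0$, it follows that $\mathcal V(\zeta)=\sqrt{\Pr(L_d\le k)}\,\mathcal V(\xi)$. By Theorem 2(a) and (b), it suffices to show that $\mathcal V(\xi)\le-c$ for large $\gamma$.

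Pad $m\times\gamma$ matrices with zero columns. By (12), at least half of their unit sphere lies in $\mathcal W$. For a unit matrix $X$, the set $\{Y:|\langle X,Y\rangle|>1/2\}$ has measure at most $2e^{-m\gamma/8}$ on that sphere. A greedy choice gives at least $\frac14e^{m\gamma/8}$ unit matrices in $\mathcal W$ whose pairwise inner products are at most $1/2$ in absolute value.

For any two of them, $\mathbb E(f(X)-f(Y))^2\ge1$. Comparison with independent Gaussians, by the Sudakov–Fernique inequality, gives $\mathbb E\min_{\mathcal W}f\le-c\sqrt{m\gamma}$. The last assertion of the corollary follows from (2). ∎
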